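# The accuracy limit of learning automata driven only by window estimates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies learning automata that store the last W responses to each of r actions and select actions according to a fixed function of the r window averages. Environments are stationary, with binary responses, reward probabilities strictly between 0 and 1, and a unique best action. The number r is fixed and W grows.

With two actions, the least long-run error attainable in two given environments with different best actions is $\exp(-\Theta(W))$. For $r\ge3$ we construct an automaton, independent of the environment, whose error in each environment is $\exp(-\Omega(W^{2+(r-3)(r-4)/2}))$. We also prove that no automaton of the class has error below $\exp(-O(W^{r(r+15)/2}))$ in two environments with different best actions. The optimal error exponent is therefore polynomial in W, of degree $r^2/2+O(r)$.

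## I. INTRODUCTION

A learning automaton repeatedly selects an action and receives a reward or a penalty. Its error is the long-run frequency with which it misses the best action. Estimator automata [2] base their selections on running estimates of the reward probabilities.

The EDEL automaton of Vasilakos and Papadimitriou [1] estimates each reward probability from the last W responses *to that action*. Comparisons of the estimates move a counter with values $0,\dots,N$, and the counter determines the choice probabilities. The epsilon-optimality theorem of [1] fixes a sufficiently large W and lets N grow. The windows thus supply a direction, and the counter supplies the accuracy.

We ask how much accuracy the estimates can supply by themselves. We remove the counter and allow the choice probabilities to be an arbitrary function of the estimator vector. Such an automaton has $2^{rW}$ memory states but can distinguish only $(W+1)^r$ classes of them. Neither number turns out to give the error exponent.

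Our results concern stationary environments with reward probabilities in (0,1) and a unique best action, with r fixed and $W\to\infty$. The lower bounds refer to the worse of two environments with different best actions.

1. With two actions the optimal error is $\exp(-\Theta(W))$ (Theorem 1).
2. With $r\ge3$ actions, one automaton has error $\exp(-\Omega(W^{2+(r-3)(r-4)/2}))$ in every such environment (Theorem 2). For large r this exponent is much larger than the number of estimator vectors.
3. No automaton of the class does better than $\exp(-O(W^{r(r+15)/2}))$, however small the probabilities it uses (Theorem 3). Counting memory states gives only $\exp(-O(2^{rW}))$.

The two degrees have the same leading term $r^2/2$, although they differ for each particular r. The results are about limiting accuracy and make no claim about adaptation rate.

Section II defines the model. Section III reviews earlier work and treats two actions. The new automaton is explained in Section IV, defined in Section V and analysed in Section VI. Section VII proves the lower bound, and Section VIII concludes.

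## II. PURE ESTIMATOR AUTOMATA

An environment is a vector $D=(d_1,\dots,d_r)\in(0,1)^r$. Each selection, or *pull*, of action i returns 1 with probability $d_i$ and 0 otherwise, independently. We write $\theta_i=d_i/(1-d_i)$.

The *window* of action i is the word formed by its last W responses, oldest first. Its *count* $S_i$ is the number of ones in it. Thus $S/W$, where $S=(S_1,\dots,S_r)$, is the estimator vector of [1].

A **pure estimator automaton** is a map π from $\{0,\dots,W\}^r$ to probability vectors. At each iteration it pulls action i with probability $\pi_i(S)$. The initial windows are arbitrary but do not depend on D. If a(t) is the action at time t and b is the best action, put

$$p_i(D)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\Pr[a(t)=i],\qquad \mathrm{err}(D)=1-p_b(D).$$

The limit exists because the windows form a finite Markov chain.

A pull is a *change* if it alters the count, and is *idle* otherwise. An idle pull rotates the window by one place. If $D\in[\kappa,1-\kappa]^r$, then, whatever the past:

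- a pull is a change with probability between κ and $1-\kappa$;
- the next W responses of an action form any prescribed word with probability at least $\kappa^W$.

Constants in $O(\cdot)$ depend only on r and κ.

## III. ESTIMATOR ALGORITHMS AND FINITE MEMORY

Hellman and Cover [3], [4] showed that the least error of an m-state machine is exponential in m, both for testing two Bernoulli hypotheses and for the corresponding two-armed bandit. See [5] for a survey. Entrywise perturbation bounds for Markov chains [6], [7] give the same kind of limit for any number of actions. With $m=2^{rW}$ this is $\exp(-O(2^{rW}))$, the best previous lower bound we know for our class.

In Robbins' model [8], developed by Smith and Pyke [9] and Samuels [10], the rule reads its last m actions and responses in full. Geiger, Eloy and Wyart [11] use such a record as a counter and, under a conjecture on necklaces, obtain doubly exponentially small error. Our construction takes from [3], [4], [10] the use of rare randomized exits, and from [9], [11] the idea of storing information in the record itself. A pure estimator automaton, however, cannot read its record and cannot even detect an idle pull. We know of no earlier rule in this class whose error decays faster than exponentially in W.

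The two-action EDEL with linear output also has no more than exponential accuracy for fixed N. Its worse action has probability at least $1/N$ except at one end of the counter, and W consecutive penalties force it to leave that end. Hence its error is at least $\kappa^W/(N(W+1))$.

For two actions, no pure estimator automaton escapes exponential decay.

**Theorem 1.** Let r=2. Every pure estimator automaton has an action i such that $p_i(D)\ge\kappa^W/(2W+2)$ for all $D\in[\kappa,1-\kappa]^2$. The rule $\pi_i\propto2^{S_i}$ has $p_i(D)\propto(1-d_i/2)^{-W}$, so its error is exponentially small whenever $d_1\ne d_2$.

**Proof.** Suppose that for every y there is an x with $\pi_2(x,y)\ge1/2$. Start from any windows with $S_2=y$. With probability at least $\kappa^W$, the next W responses of action 1 contain exactly x ones. In that event action 2 is pulled within W iterations, or else with probability at least 1/2 at the following one. This gives the bound for i=2.

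Otherwise some y has $\pi_1(x,y)>1/2$ for all x, and the same argument applies with the actions exchanged.

For the last assertion, pull action i at rate $2^{S_i}$ in continuous time. The long-run mean time between its pulls is $E[2^{-\mathrm{Bin}(W,d_i)}]=(1-d_i/2)^W$. q.e.d.

## IV. THE NESTED ESTIMATOR LEARNING AUTOMATON (NEL)

With three actions, the counts can hold the current position in a program of about W instructions. The NEL program tests each action k in turn and stays with it for a long time if it passes. One instruction can be passed with probability proportional to $\theta_k^{\Theta(W)}$. A chain of such instructions gives the exponent $W^2$.

Further actions allow a test to be called many times as a subroutine. The number of the current call is kept in the *order* of the responses in a window that the subroutine never touches.

The automaton cannot read this number, but it can guess and verify it. The guess is held in the counts of the ℓ additional actions that the subroutine has just released, so there are $\Theta(W^\ell)$ possible guesses. The verification demands a sequence of rises and falls of the count. This sequence can be produced in W pulls only if the guess is right, and extra pulls are made extremely unlikely.

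Level ℓ therefore multiplies the exponent by $\Theta(W^\ell)$. Summing over the levels produces the quadratic degree.

## V. FORMAL DEFINITION OF THE NEL AUTOMATON

Let $r\ge3$, let W be large, and put $h=2\lfloor W/4\rfloor$.

**Nodes.** When $S_3$ is even, action 1 is the *label action* and action 2 is the *free action*. When $S_3$ is odd, these roles are exchanged. The current *node* consists of the parity of $S_3$ and the count of the label action, called its label. The node is a function of S, so we may define π node by node. The label action is never pulled. Hence the node changes exactly when $S_3$ changes, and the count of the free action then becomes the label.

The instruction **go to y** pulls the free action if its count differs from y, and pulls action 3 otherwise. The destination may depend on the other counts. Two nodes of equal parity are linked through a relay node. Nodes receive distinct labels from $\{h+1,\dots,2h\}$, with one exception below. Unused nodes lead to the start of the main loop.

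**Shuffle(I)**, for $I\subseteq\{4,\dots,r\}$, acts like "go to" the next node. In place of action 3, however, it pulls an action drawn uniformly from $I\cup\{3\}$.

**Flip(a,w,ε)**, for $a\ge4$ and $w\in\{0,1\}^W$, is entered with $S_a$ equal to the count of w. Complement the maximal runs of w one at a time, from left to right, and let $s_1,s_2,\dots$ be the successive counts. There is one node for each run. At the node with target $s_j$:

- If $S_a=s_j$, go to the next node. After the last target, the Flip passes.
- Otherwise go to the failure exit, but replace each pull of action 3, with probability ε, by a pull of a.

**Write(a,w)** repeats the following until a Flip passes: run Shuffle({a}), and if $S_a$ equals the count of the complement $\bar w$, run Flip$(a,\bar w,\varepsilon')$. Here ε′ is a small parameter.

**Probe(k,ε)** uses two counts u and u−h. It pulls k repeatedly, except when a *trigger* occurs. An *upper* trigger has probability $\varepsilon^2/\binom Wu$ when $S_k=u$. A *lower* trigger has probability $\varepsilon/\binom W{u-h}$ when $S_k=u-h$. The probe passes if its last trigger is upper. There are three implementations.

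- *Case $k\ge4$.* Take u=h. First bring the free count to y. A trigger pulls action 3. Node y reads the outcome from $S_k$.
- *Case $k\in\{1,2\}$.* Use a node at which k is free, and take u=y. A trigger pulls action 3. The next label is y (pass) or y−h (fail). The latter is the exception mentioned above.
- *Case k=3.* Take u=h. Enter at an odd node x, which goes to an even node x′. At x′ with $S_2=x$, pull action 3, except that a trigger pulls action 2. At x′ with $S_2\ne x$, go to y. Thus the probe runs whenever $(S_1,S_2)=(x',x)$, and both trigger counts are even. Node y sees $S_3=h\pm1$ (pass) or $S_3=1$ (fail).

**Tests.** Fix an action k. List the actions $4,\dots,r$ as $a_0,\dots,a_{r-4}$, with $a_0=k$ if $k\ge4$. The test $T_0$ consists of $n_0=\lfloor W/(20r)\rfloor$ successive copies of Probe$(k,\varepsilon_0)$, all of which must pass.

For $1\le\ell\le r-4$, put $q=\lfloor W/(4r)\rfloor$ and $n=q^\ell$. Number the vectors in $\{1,\dots,q\}^\ell$ from 1 to n. If the t-th vector is $(v_1,\dots,v_\ell)$, with sum v, let

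$$w_t=1^{v_1}0^{v_1}\cdots1^{v_\ell}0^{v_\ell}\,1^{h-v}0^{W-h-v}.$$

These words are distinct, and each has count h and $2\ell+2$ runs. The test $T_\ell$ has its own parameters $\varepsilon_1,\dots,\varepsilon_n,\varepsilon'$ and runs as follows.

1. Run Write$(a_\ell,w_1)$.
2. Run $T_{\ell-1}$, and fail if it fails.
3. Run Shuffle$(\{a_0,\dots,a_{\ell-1}\})$. Let t be the number of the count vector of these actions, and fail if it has none.
4. Run Flip$(a_\ell,w_t,\varepsilon_t)$, and fail if it fails.
5. If t=n, pass. Otherwise run Write$(a_\ell,w_{t+1})$ and return to step 2.

During steps 4 and 5 the number t can be read from S, so the same O(r) nodes serve all t. If an initial state presents a node with counts not provided for above, the node leads to failure. Note that $T_{\ell-1}$ never pulls $a_\ell$.

**Main loop.** For $k=1,\dots,r$ in turn, run the test $T_{\max(0,r-4)}$ of action k. If it passes, run Probe$(k,\varepsilon_*)$ and ignore the outcome. We call this last probe a *stay*, and one traversal of the loop a *round*.

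Each probe needs at most six nodes, including relays. The total $6r(n_0+1)+O(r^3)$ is less than h for large W, so there are enough labels.

## VI. PROOF OF THE ACCURACY OF NEL

**Theorem 2.** Fix $r\ge3$ and let

$$M=hn_0\,q^{(r-3)(r-4)/2}=\Theta\big(W^{2+(r-3)(r-4)/2}\big).$$

The parameters of NEL can be chosen, depending only on r and W, so that the following holds. For every fixed $D\in(0,1)^r$ with a unique best action b, and all initial windows,

$$\mathrm{err}(D)\le\exp\big(-(\Delta-o(1))M\big)\quad(W\to\infty),\qquad \Delta=\min_{k\ne b}\ln(\theta_b/\theta_k).$$

**Proof.** Fix W. All parameters will be chosen to work simultaneously for all k and all D in the compact cube $[1/W,1-1/W]^r$. Put $\kappa=\min_i\min(d_i,1-d_i)$. Every estimate holds for all windows with which the procedure in question can be entered.

*Step 1: probes.* Consider the wait for the next trigger. Let τ be its time, and put $m=\sum_{t\ge0}\Pr[\tau\ge t]\ge1/\varepsilon$. Let ν be the $\mathrm{Bin}(W,d_k)$ distribution. The count after W further pulls is independent of the past, and each trigger probability is at most ε. Hence, for every count s,

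$$(1-\varepsilon)^W\nu(s)\,m\ \le\ \sum_{t\ge0}\Pr[\tau\ge t,\ S_k(t)=s]\ \le\ W+\nu(s)\,m.$$

Multiply by the trigger probabilities at s=u and s=u−h and take the ratio. As $\varepsilon\to0$, the next trigger is upper with probability $(1+o(1))\varepsilon\theta_k^h$, uniformly.

Which trigger is the last is determined by the response sequence of another action: action 3, or action 2 when k=3. Conditioning on that sequence gives

$$\Pr[\text{Probe}(k,\varepsilon)\text{ passes}]=(1+o(1))\,\varepsilon\,\theta_k^h.\tag{1}$$

Any prescribed count is reached within W pulls with probability at least $\kappa^W$. So a probe makes $e^{O(W)}$ expected pulls of actions other than k, triggers included. For the same reason $m\le e^{O(W)}/\varepsilon$. The expected duration of a probe therefore lies between $1/\varepsilon$ and $e^{O(W)}/\varepsilon$.

*Step 2: flips and writes.* At any point of a Flip, the probability of a further pull of a is at most $\varepsilon/\kappa$. This is because, at an unmet target, each pull of action 3 ends the Flip with probability at least κ. Thus

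$$\Pr[\text{at least }j\text{ pulls of }a]\le(\varepsilon/\kappa)^j.\tag{2}$$

Passing requires the count to travel a distance W, so it takes at least W pulls. If it takes exactly W, every pull is a change in the prescribed direction. The initial window was then w, and the final window is $\bar w$. Conversely, from the window w this happens with probability at least $(\kappa\varepsilon)^W$.

Shuffle(I) produces any prescribed windows on I with probability at least $\sigma=(\kappa/r)^{rW+1}$. Each attempt of Write(a,w) therefore ends it with window w with probability at least $\sigma(\kappa\varepsilon')^W$. It ends it with another window with probability at most $(\varepsilon'/\kappa)^{W+1}$. So, for any $\zeta>0$, a small ε′ makes the probability of a faulty Write at most ζ. Even a faulty Write leaves the correct count.

*Step 3: tests.* We show by induction that there are numbers $c_\ell>0$, independent of k and D, such that

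$$e^{-e_\ell}c_\ell\theta_k^{M_\ell}\le\Pr[T_\ell\text{ passes}]\le e^{e_\ell}c_\ell\theta_k^{M_\ell},\tag{3}$$

where

$$M_0=hn_0,\quad e_0=1,\quad M_\ell=q^\ell M_{\ell-1},\quad e_\ell=q^\ell(e_{\ell-1}+O(W)).$$

For ℓ=0 this follows from (1) when $\varepsilon_0$ is small. For $\ell\ge1$, let $P_-$ and $P_+$ be the two bounds for $T_{\ell-1}$. Take $\zeta\le1/2$ and all $\varepsilon_t\le1/(2W)$.

The run in which every Write is correct and the guesses are $1,2,\dots,n$ gives

$$\Pr[T_\ell\text{ passes}]\ge\prod_{t=1}^n\tfrac12P_-\,\sigma\,(\kappa\varepsilon_t)^W.\tag{4}$$

For the upper bound, let $f_t$ be the expected number of times step 4 passes with guess t, and put $f_0=1$. By (2), step 4 passes with probability at most 1/2. So the expected numbers of Writes and of executions of step 4 are each at most 2.

A pass with guess t must follow Write$(a_\ell,w_t)$, or use more than W pulls, or follow a faulty Write. Therefore

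$$f_t\le f_{t-1}P_+(\varepsilon_t/\kappa)^W+2(\varepsilon_t/\kappa)^{W+1}+2\zeta.$$

Put $B_t=\prod_{s\le t}P_+(\varepsilon_s/\kappa)^W$. Choose $\varepsilon_1,\dots,\varepsilon_n$ successively so that $2\varepsilon_t/\kappa\le P_+B_{t-1}$ throughout the cube. Then choose ζ so that $2\zeta\le\min_tB_t$ throughout the cube. Induction on t gives $f_t\le(2t+1)B_t$.

The test passes with probability $f_n$. Together with (4), this proves (3) with $c_\ell=c_{\ell-1}^n\prod_t\varepsilon_t^W$. Since $M_0=\Theta(W^2)$, the recursion gives $e_\ell=O(M_\ell/W)$. At the top level $M_\ell=M$.

*Step 4: rounds.* From any state every procedure ends almost surely, so rounds recur. The chain is finite, so their lengths have geometric tails.

Let K bound the expected number of pulls in a round, excluding the pulls of k during a stay on k. By Step 1 and compactness, K can be chosen independent of $\varepsilon_*$ and of D in the cube.

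By the law of large numbers for martingales, the error is at most the largest expected number of wrong pulls in a round, divided by the smallest expected length of a round. With c the top-level constant in (3), this gives

$$\mathrm{err}(D)\le\frac{\varepsilon_*K\,e^{O(M/W)}}{c\,\theta_b^M}+e^{O(W+M/W)}\sum_{k\ne b}(\theta_k/\theta_b)^M.$$

Choose $\varepsilon_*$ so that the first term is at most $e^{-WM}$ throughout the cube. A fixed D lies in the cube for all large W, and $W+M/W=o(M)$. q.e.d.

## VII. THE LOWER BOUND

**Theorem 3.** For $r\ge2$ and $0<\kappa<1/2$ there is a constant C with the following property. For every $W\ge2$, every pure estimator automaton, all initial windows, all $D,D'\in[\kappa,1-\kappa]^r$ and every action i,

$$p_i(D)\ge e^{-L}p_i(D'),\qquad L=CW^{r(r+15)/2}.$$

In particular, if D and D′ have different unique best actions, then $\max(\mathrm{err}(D),\mathrm{err}(D'))\ge e^{-L}/2$.

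The proof alters the environment at one count vector at a time. It bounds the effect of each alteration by induction on the number of actions, and the induction requires a slightly larger class of processes.

A **j-system** has j windows and runs in continuous time. At count vector x, action i is pulled at rate $\pi_i(x)\ge0$ and rewarded with probability $d_i(x)\in[\kappa,1-\kappa]$. The process is killed at rate $\pi_0(x)>0$. Its Green function G(z,z′) is the expected time spent in the window state z′, starting from z.

Two j-systems are *neighbours at the count vector X* in either of the following cases.

- **Type (a).** All $d_i$ are constant. The systems differ only in $\pi_0(X)$, by a factor in $[\kappa,1/\kappa]$.
- **Type (b).** For some action e, all $d_i$ with $i\ne e$ are constant. The systems differ only in $d_e(X)$.

Call two nonnegative arrays *Λ-close* if each is entrywise at most $e^\Lambda$ times the other. Sums preserve closeness, and in a product the values of Λ add. Let $\alpha_j$ and $\beta_j$ be the least values of Λ for which the Green functions of all neighbours of type (a) and type (b), respectively, are Λ-close. Then $\alpha_0=\ln(1/\kappa)$ and $\beta_0=0$.

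Fix two neighbouring j-systems, with $1\le j\le r$. Let $H_i(z,z')$ be the expected time spent in z′ before the first change of action i.

**Lemma 1.** The matrices $H_i$ of the two systems are $\Lambda_0$-close, where

$$\Lambda_0=\begin{cases}O(W\alpha_{j-1}+W\ln W)&\text{for type (a)},\\ O(W\beta_{j-1}+W^{j-1}\alpha_{j-1}+W\ln W)&\text{for type (b)}.\end{cases}$$

**Proof.** Write z=(w,y) and z′=(w′,y′), where w and w′ are windows of i. The entry vanishes unless w′ is a rotation of w. Let $n_1<W$ be the least number of rotations taking w to w′. The set of all such numbers contains $n_1,n_1+W,n_1+2W,\dots$.

Let $y_t$ be the process of the other windows, with $S_i$ frozen and killing rate $\pi_0$. Given this process, the number of pulls of i by time t is Poisson with mean $I_t=\int_0^t\pi_i$. For $0<\lambda<1$ define

$$\Phi_\lambda=\int_0^\infty E\Big[1_{\{y_t=y'\}}\,e^{-I_t}\sum_{n\ge n_1}\frac{(\lambda I_t)^n}{n!}\Big]dt=\big[(\lambda G_0\Pi)^{n_1}G_\lambda\big](y,y').\tag{5}$$

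Here Π is the diagonal matrix of the rates $\pi_i$, and $G_\lambda$ is the Green function of the (j−1)-system with killing rate $\pi_0+(1-\lambda)\pi_i$. Both sides of (5) give the expected time in y′ after at least $n_1$ pulls of i, when each such pull is survived with probability λ.

For real $u\ge0$ and integers $n\ge0$ and $0\le s\le W$,

$$\frac{u^{n+s}}{(n+s)!}\le\frac{u^n}{n!}\max\Big(1,\Big(\frac u{n+1}\Big)^W\Big)\le\frac{u^n}{n!}+W!\,\frac{u^{n+W}}{(n+W)!}.$$

So restricting the sum in (5) to $n\equiv n_1\pmod W$ loses a factor of at most $e^{O(W\ln W)}$.

Suppose first that the pair is of type (a), or that $i\ne e$. Put $\lambda=d_i^{S_i/W}(1-d_i)^{1-S_i/W}$. Any W consecutive pulls are all idle with probability $\lambda^W$. Hence n consecutive pulls are all idle with probability within a factor $\kappa^{-W}$ of $\lambda^n$. It follows that $H_i(z,z')$ is $O(W\ln W)$-close to $\Phi_\lambda$. The right side of (5) contains at most W Green functions, each belonging to a pair of identical or neighbouring (j−1)-systems. This proves the claim in these cases.

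If i=e, then n consecutive pulls are all idle with conditional probability between $\kappa^n$ and $(1-\kappa)^n$. So in both systems

$$e^{-O(W\ln W)}\Phi_\kappa\le H_e(z,z')\le\Phi_{1-\kappa},$$

with the same bounds. The remaining actions have constant reward probabilities. We can therefore pass from $G_\kappa$ to $G_{1-\kappa}$ by $(W+1)^{j-1}$ alterations of type (a). Thus $\Phi_{1-\kappa}\le\kappa^{-W}\exp((W+1)^{j-1}\alpha_{j-1})\,\Phi_\kappa$. q.e.d.

Let F be the set of window states with count vector X. Fix a list $i_1,\dots,i_m$ containing each action W+1 times. A **block** waits for a change of $i_1$, then for a change of $i_2$, and so on. After these m changes it ends as soon as the state is in F, possibly at once. Its *stage* is the number of waits completed.

Let E(z,z′) be the probability that a block started at z ends at $z'\in F$, and call $c(z,z')=-\ln E(z,z')$ its *cost*. Let U(z,z′) be the expected time the block spends in z′. The probability of being killed during the block is $\delta=U\pi_0$. We have

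$$E=H_{i_1}C_{i_1}\cdots H_{i_m}C_{i_m}R,$$

where $C_i$ is the matrix of rates of the changes of i, and R is the hitting distribution of F. Similarly, U is a sum of partial products ending in some $H_i$ or in the Green function before F is hit. The final wait for F does not depend on the data at X. So the arrays E, U and δ of the two systems are Λ-close, with

$$\Lambda=O(W(\Lambda_0+1)).\tag{6}$$

Writing $E_F$ for the restriction of E to $F\times F$, we also have

$$G=U+EVU,\qquad V=\sum_{n\ge0}E_F^{\,n}.\tag{7}$$

It remains to control V. The next lemma shows that the hidden order of the responses has limited influence on a block.

**Lemma 2.** There is an integer $A=O(W^2)$ such that, for all $z,\tilde z,z'\in F$,

$$c(\tilde z,z')\le A\,(c(z,z')+W).$$

**Proof.** Let $c=c(z,z')<\infty$. Within a block, call an action *unfinished* until it has had W+1 changes. Call the pulls of unfinished actions *marked*. The *skeleton* of a block lists the window state, stage, action and response at each marked pull.

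An action has more than u marked pulls with probability at most $2^W(1-\kappa/2)^u$. So at least half of E(z,z′) comes from skeletons of length at most some $n=O(W+c)$. There are $e^{O(nW)}$ such skeletons. One of them, followed by the end of the block at z′, therefore has probability

$$P\ge\exp(-O(W(W+c))).$$

Define the *reduced state* to consist of the stage, the windows of the finished actions and the counts of the unfinished ones. Between marked pulls it evolves in a way that does not depend on the order within the unfinished windows. Consequently

$$P=\psi\prod_l\gamma_lq_l.$$

Here $q_l$ is the probability of the l-th marked response, and ψ is the probability of ending at z′ after the last marked pull. The factor $\gamma_l$ is the probability that the next marked pull uses the prescribed action i in the prescribed reduced state $\xi_l$.

Let ξ be the reduced state just after the preceding marked pull, or at the start if there is none. Let g be the Green function of the reduced state up to the next marked pull. Then

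$$\gamma_l=g(\xi,\xi_l)\,\pi_i(\xi_l)\le g(\xi_l,\xi_l)\,\pi_i(\xi_l).\tag{8}$$

An idle marked pull leaves the reduced state at $\xi_l$. By (8), inserting an extra idle pull of i just before the l-th marked pull therefore contributes a factor of at least $\kappa\gamma_l$.

We now imitate the skeleton from $\tilde z$, using such insertions. View each window as a circular buffer with a pointer, and identify it with the set of positions that hold a 1. With at most W−1 inserted idle pulls, a rise of the count can add any absent position, and a fall can remove any present one.

For a given action, let Y be its set after its W-th change in the original skeleton. In the imitation, make the first W changes with the original signs. At a rise, add an element of Y if possible. At a fall, remove an element outside Y if possible.

While neither Y nor the current set contains the other, each change reduces their symmetric difference. Once one contains the other, they remain nested. After W changes they are nested and of equal size, hence equal. Make change number W+1 at the original position. The pointers then agree as well, so the action finishes with exactly its original window.

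Doing this for all actions simultaneously reproduces every reduced state $\xi_l$ and the final factor ψ. Each marked pull is replaced by at most W pulls, so

$$E(\tilde z,z')\ge\psi\prod_l(\kappa\gamma_l)^W\ge\kappa^{nW}P^W\ge\exp(-O(W^2(W+c))).$$

q.e.d.

Costs can be arbitrarily large, but they have few orders of magnitude. Call the intervals $[0,1),[1,2),[2,4),[4,8),\dots$ *scales*.

**Lemma 3.** The finite costs of a j-system lie in at most $s=O(W^{j+1})$ scales.

**Proof.** We use the forest formula [12, Chapter 6, §3]. In a finite chain that is absorbed almost surely, a *forest* chooses one outgoing transition at each transient state without creating a cycle. Its weight is the product of the chosen rates. The probability of absorption at z′ from z equals the total weight of the forests leading from z to z′, divided by the total weight of all forests.

A block is such a chain, with at most $Q=(m+1)2^{jW}$ transient states and at most $(2j+1)^Q$ forests. Each rate is one of the numbers $\pi_i(x)$, multiplied by a factor in $[\kappa,1]$. Let ω be the vector of logarithms of the nonzero $\pi_i(x)$. Its dimension p is at most $(j+1)(W+1)^j$.

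Replace each of the two sums by its largest term. This shows that every finite cost is within $K=O(Q)$ of $\langle v,\omega\rangle$, for some integer vector v with entries in $[-Q,Q]$.

Choose $t=O(pW)$ with $2^t>(2tQ+1)^p$. Only O(W) scales meet $[0,2tK]$. Suppose that 3t other scales contain costs. Taking every third one gives costs $c_1,\dots,c_t$ with $c_1>2tK$ and $c_{l+1}\ge4c_l$. Their $2^t$ subset sums differ pairwise by more than tK, so the corresponding sums of integer vectors are distinct. But there are at most $(2tQ+1)^p$ such sums, a contradiction. q.e.d.

**Lemma 4.** The matrices V of the two systems are $O(W^{j+3}(\Lambda+W))$-close.

**Proof.** All matrices in this proof are restricted to F. Note that $\ln|F|=O(W)$.

If some entry $E(z,\rho)$ of the first system is at least $1/(2|F|)$, Lemma 2 shows that the whole column ρ is at least $e^{-O(AW)}$. If there is no such entry, all row sums are at most 1/2, and we choose ρ arbitrarily. Let $\bar E$ be E with column ρ set to zero. In either case, and in both systems, the row sums of $\bar E$ are at most $1-\eta$, where $\eta=e^{-O(AW)-\Lambda}$. Hence $\bar V=\sum_n\bar E^n$ has row sums at most $1/\eta$.

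Put $n=2As=O(W^{j+3})$. Let $\mu(z,z')$ be the largest product of entries of $\bar E$ along a path from z to z′ with at most n steps. We claim that, in each system,

$$\mu\le\bar V\le e^{O(nW)+\Lambda}\mu.\tag{9}$$

The first inequality is clear. Paths with at most n steps contribute at most $(n+1)|F|^n\mu(z,z')$ to $\bar V(z,z')$. Longer paths contribute at most $(\bar V\bar E^n)(z,z')$. This is at most $\eta^{-1}|F|^n$ times the largest weight of an n-step path $z_0,\dots,z_n=z'$, with $z_0$ arbitrary.

Let such a path have finite costs $c_1,\dots,c_n$. By Lemma 3, some scale contains at least 2A of them. If $c_l$ is the last of these, then $Ac_l\le c_1+\dots+c_l+A$. By Lemma 2, the path $z,z_l,z_{l+1},\dots,z_n$ has total cost at most $c_1+\dots+c_n+A(W+1)$. It has at most n steps and does not enter ρ. This proves (9).

The arrays μ of the two systems are nΛ-close. By (9), the matrices $\bar V$ are $O(n(\Lambda+W))$-close. Finally, splitting paths at their visits to ρ gives

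$$V(z,z')=\bar V(z,z')+\frac{(\bar VE)(z,\rho)\;\bar V(\rho,z')}{(\bar V\delta)(\rho)}.$$

The denominator is the probability of being killed before returning to ρ. The formula contains no subtraction, so the lemma follows. q.e.d.

**Proof of Theorem 3.** Lemmas 1 and 4, together with (6) and (7), give

$$\alpha_j=O\big(W^{j+5}(\alpha_{j-1}+\ln W)\big),\qquad \beta_j=O\big(W^{j+5}(\beta_{j-1}+W^{j-2}\alpha_{j-1}+\ln W)\big).$$

By induction,

$$\alpha_j=O\big(W^{j(j+11)/2}\ln W\big),\qquad \beta_j=O\big(W^{j(j+13)/2}\big).$$

Run the given automaton in continuous time, with a constant killing rate $\pi_0$. Turn D into D′ one action at a time and, for each action, one count vector at a time. This takes $r(W+1)^r$ alterations of type (b). So the Green functions for D and D′ are L-close, where

$$L=r(W+1)^r\beta_r=O\big(W^{r(r+15)/2}\big),$$

uniformly in $\pi_0$.

Abel and Cesàro limits agree for a finite chain. Hence, from the initial state z,

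$$p_i(D)=\lim_{\pi_0\to0}\ \pi_0\sum_{z'}G(z,z')\,\pi_i(S(z')),$$

and the first assertion follows. Taking i to be the best action of D′ gives $\mathrm{err}(D)\ge e^{-L}(1-\mathrm{err}(D'))$, which implies the second. q.e.d.

We note that Theorem 3 does not extend to arbitrary counters that move at every iteration. A counter that stores the counts modulo 3 learns whether each pull was idle, a rise or a fall. With O(W) values it can then count inside the window, in the spirit of [11].

To test action k, do the following for each action i. Pull i until $S_i=0$, and then demand $2^h$ laps of W pulls. The first h responses of each lap must be the binary increment, modulo $2^h$, of those of the previous lap. This means changes up to and including the first rise, and idle pulls afterwards. The other responses must all be 1 if i=k, and all be 0 otherwise. The test passes with probability proportional to $\theta_k^{(W-h)2^h}$, so sufficiently long randomized stays give doubly exponentially small error.

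## VIII. CONCLUSION

In stationary binary environments, the window estimates of [1] can deliver high limiting accuracy without any counter. With two actions, the best error of a pure estimator automaton is exponential in W.

For $r\ge3$, take a finite set of environments in $(0,1)^r$ whose best actions are unique and not all the same. Let $\mathrm{err}^*_W$ be the infimum, over pure estimator automata, of the worst error on this set. Theorems 2 and 3 give

$$2+\frac{(r-3)(r-4)}2\le\liminf_{W\to\infty}\frac{\ln\ln(1/\mathrm{err}^*_W)}{\ln W}\le\limsup_{W\to\infty}\frac{\ln\ln(1/\mathrm{err}^*_W)}{\ln W}\le\frac{r(r+15)}2.$$

Both ends are $r^2/2+O(r)$. The exact degree for a given r remains open. So does the accuracy attainable under a bound on the adaptation time, since NEL relies on extremely small choice probabilities.
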